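# SMALL COEFFICIENTS DO NOT SUFFICE, EVEN WITH EXTRA 0-1 VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a hard 0-1 polytope can be described exactly by rank inequalities, or by other inequalities with small coefficients, once extra 0-1 variables are allowed. The number of inequalities is not restricted. With $N$ binary variables and integer coefficients bounded by $\Delta$, we show that $N\Delta\ge 2^{\Omega(n)}$ for the cut polytope on $n$ nodes. The bound is $2^{\Omega(n/\log n)}$ for the $n$-city traveling salesman polytope and for certain vertex packing and set covering polytopes with $n$ variables. Our main theorem eliminates such inequalities from any convex formulation of the cut polytope: if $N\Delta$ is subexponential, the other constraints alone yield formulations of all vertex packing polytopes on about half as many nodes. Hence semidefinite constraints do not lead to a polynomial description either. In contrast, the facets certified by Balas's general 2-reduction procedure suffice for every 0-1 polytope, in a suitable extension of quadratic dimension.

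## 1. Introduction

Let $P$ be a 0-1 polytope, i.e. the convex hull of a set of 0-1 vectors. A *rank inequality* is a valid inequality that bounds the sum of some of the variables. We write $P(G)$ for the vertex packing (stable set) polytope of a graph $G$, and

$$Q_n:=\operatorname{conv}\{ww^T : w\in\{0,1\}^n\}$$

for the Boolean quadric polytope. The latter is linearly isomorphic to the cut polytope of $K_{n+1}$ (De Simone (1990)). A *minor* of $P$ is an affine image of a face of $P$. A *section* of a convex set is its intersection with an affine subspace. Logarithms are to base 2.

Edmonds (1965) described the matching polytope by rank inequalities, and much effort has gone into finding similar inequalities for harder problems. Chvátal (1975) and Balas and Zemel (1977) gave conditions under which a rank inequality defines a facet of $P(G)$, and Sassano (1989) did the same for set covering. Balas (1997) generalized these conditions by a procedure called 2-reduction.

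Rank facets do not describe every $P(G)$. But a problem has many formulations. Could $P(G)$ always be a minor of a moderately larger 0-1 polytope that is described by rank facets, or at least by facets with small coefficients?

The classical negative results leave this open. Large coefficients occur in the original space (Alon and Vũ (1997), Hojny (2021)), but they occur even for simplices, where a change of variables removes them. Karp and Papadimitriou (1982) rule out descriptions whose inequalities have short certificates, unless NP = coNP, but rank inequalities are not known to have such certificates.

The theory of extended formulations bounds the *number* of inequalities (Fiorini et al. (2015), Göös, Jain and Watson (2018)), or the order of a matrix inequality (Lee, Raghavendra and Steurer (2015)). Counting inequalities does not distinguish the hard problems from matching (Rothvoss (2017)). The bounds of Cevallos, Weltge and Zenklusen (2018) on the number of integer variables also apply to matching.

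We answer the question in the negative, with no complexity assumption. Consider exact descriptions with any number of inequalities, having integer coefficients of absolute value at most $\Delta$, in $N$ variables that take 0-1 values at some preimage of each vertex. Arbitrary equations are allowed. For matching, $N\Delta\le n^2$ suffices. We prove that $N\Delta\ge 2^{\Omega(n)}$ for $Q_n$. We also prove that $N\Delta\ge2^{\Omega(n/\log n)}$ for the traveling salesman polytope and for suitable vertex packing, set covering and knapsack polytopes.

The first bound comes from a stronger statement. Suppose that such inequalities, together with an arbitrary convex set $C$, describe $Q_n$, and that $N\Delta\le2^{cn}$ for a small constant $c$. Then, for large $n$, every vertex packing polytope on $\lfloor n/2\rfloor$ nodes is an affine image of a section of $C$ alone. Lower bounds for convex formulations of vertex packing thus transfer to formulations that also contain exponentially many combinatorial inequalities.

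Section 2 defines the descriptions under study. Section 3 proves the elimination theorem, and Section 4 gives a second bound for descriptions with no convex part. Section 5 contains the applications. Section 6 shows that 2-reduction in its general form, which can handle large coefficients, escapes these bounds.

## 2. Descriptions and their spread

A *description* of a polytope $P$ consists of the following objects in some space $\mathbf R^{N'}$:

- a convex set $C$;
- a finite system $D$ of linear inequalities, whose solution set we also call $D$;
- an affine map $p$ with $p(C\cap D)=P$;
- a set $Z\subseteq C\cap D$ consisting of one preimage of each vertex of $P$.

The description is *pure* if $C$ is an affine subspace. We denote by $N$ the number of variables that occur in $D$, and we identify an inequality $\alpha z\le\alpha_0$ with its slack $s(z)=\alpha_0-\alpha z$. The slacks and the constant function 1 lie in a linear space of dimension $N+1$.

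The description has *spread at most $K$*, where $K\ge1$, if each inequality of $D$ can be multiplied by a positive number so that

$$s(z)\in\{0\}\cup[1,K]\qquad\text{for all } z\in Z. \tag{1}$$

We always assume that this scaling has been done, and speak of an $(N,K)$-*description*. The number of inequalities plays no role.

**Lemma 1.** *Suppose that $P$ has an $(N,K)$-description with convex part $C$. Then every minor of $P$ has an $(N,K)$-description whose convex part is a section of $C$.*

*Proof.* Let the minor be $q(F)$, with $F$ a face and $q$ affine. Replace $C$ by $C\cap p^{-1}(\operatorname{aff}F)$ and $p$ by $q\circ p$. Each vertex of $q(F)$ is the image of a vertex of $F$, so a subset of $Z$ provides the preimages. □

Small spread covers both small coefficients and few distinct coefficients. The second case uses the patterns of Balas (1997).

**Proposition 2.** *Let $\emptyset\ne Y\subseteq\{0,1\}^N$.*

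(i) *If $\alpha$ is integral, $|\alpha_j|\le\Delta$ for all $j$, and $\alpha_0=\max\{\alpha y:y\in Y\}$, then $\alpha_0-\alpha y$ is an integer between $0$ and $N\Delta$ for all $y\in Y$.*

(ii) *If $\alpha y\le\alpha_0$ is valid for $Y$ and the real vector $\alpha$ has at most $t$ distinct entries, then it is a nonnegative combination of inequalities that are valid for $Y$ and have integer coefficients of absolute value at most $(N+1)^t$.*

*Proof.* Part (i) is clear. For (ii), partition the indices into classes $N_1,\dots,N_t$ on which $\alpha$ is constant, and let $\pi_i(y):=\sum_{j\in N_i}y_j$. The given inequality corresponds to a point of the cone

$$\{(\beta,\beta_0)\in\mathbf R^{t+1}:\ \beta\pi(y)\le\beta_0\ \text{ for all }y\in Y\}.$$

Intersect this cone with an orthant containing that point. The resulting cone is pointed. Each of its extreme rays is determined by $t$ independent equations with integer rows of 1-norm at most $N+1$. By Cramer's rule, the ray has an integer generator with entries at most $(N+1)^t$ in absolute value. □

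Replacing an inequality of $D$ by stronger ones valid for $Z$ gives another description. So suppose the variables of $D$ take 0-1 values on $Z$. Then integer coefficients bounded by $\Delta$ give spread at most $N\Delta$, and $t$ distinct coefficients per inequality give spread at most $(N+1)^{t+1}$. Some condition on the variables is necessary, since new variables $2^ix_j$ would make all coefficients equal to $0$ or $\pm1$.

**Example 1.** The usual systems for matchings, matroid intersection and vertex packing in perfect graphs are pure descriptions with $K\le N$. Any linear or semidefinite extended formulation is a description with $D$ empty. A polytope with $v$ vertices is an image of the standard simplex, and so has a pure $(v,1)$-description.

We will use the following form of Auerbach's lemma.

**Lemma 3.** *Let $U$ be a matrix of rank at most $d$, with entries at most $B$ in absolute value. Then $U(\xi,\eta)=B\sum_{i=1}^d f_i(\xi)g_i(\eta)$ for some functions with $|f_i|,|g_i|\le1$.*

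*Proof.* Among the square submatrices of order $\operatorname{rank}U$, choose one whose determinant has largest absolute value. Every column of $U$ is a combination of the columns that meet this submatrix. By Cramer's rule the coefficients lie in $[-1,1]$. □

## 3. Elimination

We first show that a bounded matrix of low rank cannot tell $ax=b$ from $ax=b+1$ when $a$ has large random entries. Arguments of this kind go back to the work of Goldmann, Håstad and Razborov (1992) on threshold circuits.

Let $L\ge2$ and $M:=\lceil2^{L/2}\rceil$. In this section

$$x\in\{0,1\}^L,\qquad a\in\{0,\dots,M-1\}^L,\qquad b\in\{-1,0,\dots,L(M-1)\}.$$

Expectations refer to independent uniform choices of $a$ and $x$.

**Lemma 4.** *Let $U(a,b;x)$ be a matrix with rows $(a,b)$ and columns $x$, of rank at most $d$ and with entries at most $B$ in absolute value. Then*

$$\big|\,\mathbf E\,U(a,ax;x)-\mathbf E\,U(a,ax-1;x)\,\big|\le 3L\,2^{-L/4}\,dB .$$

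*Proof.* By Lemma 3 it suffices to treat $U=f(a,b)g(x)$ with $|f|,|g|\le1$ and $d=B=1$. Let $w_{ab}(x)$ be $1$ if $ax=b$, $-1$ if $ax=b+1$, and $0$ otherwise. The difference in question is

$$\delta=\mathbf E_a\sum_b f(a,b)\,\mathbf E_x\,g(x)w_{ab}(x).$$

There are at most $LM$ values of $b$. By the Cauchy–Schwarz inequality,

$$\delta^2\le LM\,\mathbf E_a\sum_b\big(\mathbf E_x\,g(x)w_{ab}(x)\big)^2\le LM\,\mathbf E_{x,x'}\big|2\mu(0)-\mu(1)-\mu(-1)\big|, \tag{2}$$

where $x'$ is an independent copy of $x$, and $\mu$ is the distribution of $a(x-x')$ for fixed $x,x'$.

Suppose that $x$ and $x'$ differ in at least two places. Then $\mu=\mu_1*\mu_2*\mu_3$, where $\mu_1$ and $\mu_2$ are each uniform on $M$ consecutive integers and $\mu_3$ is a probability distribution. Write $\nabla\mu(r):=\mu(r)-\mu(r-1)$. Then $\nabla\nabla\mu=\nabla\mu_1*\nabla\mu_2*\mu_3$, so

$$|2\mu(0)-\mu(1)-\mu(-1)|\le\|\nabla\mu_1\|_\infty\|\nabla\mu_2\|_1=2/M^2 .$$

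The remaining pairs $x,x'$ have probability $(L+1)2^{-L}$, and for them this expression is at most 2. Since $2^{L/2}\le M\le2\cdot2^{L/2}$, inequality (2) gives

$$\delta^2\le \frac{2L}{M}+2L(L+1)M2^{-L}\le(4L^2+6L)2^{-L/2}\le9L^2\,2^{-L/2}.\qquad\square$$

We can now prove the main result.

**Theorem 5.** *Let $L\ge2$ and $k\ge1$. Suppose that $Q_{L+k}$ has an $(N,K)$-description with convex part $C$, where*

$$(N+1)^3K<\frac{2^{L/4}}{3L}. \tag{3}$$

*Then for every graph $G$ on $k$ nodes, $P(G)$ is an affine image of a section of $C$.*

*Proof.* Index the vertices of $Q_{L+k}$ by pairs $(x,u)\in\{0,1\}^L\times\{0,1\}^k$, and let $z(x,u)\in Z$ be their preimages. Let $q$ be the affine map that applies $p$ and then reads off the last $k$ diagonal entries, so that $q(z(x,u))=u$. Let $S$ be the set of vertices of $P(G)$, and define

$$H_x:=\operatorname{aff}\{z(x,u):u\in S\}.$$

Clearly $q(C\cap H_x)\supseteq P(G)$ for every $x$. We will find an $x$ for which equality holds.

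*Choice of $x$.* For each pair $(a,b)$ let

$$Z_{ab}:=\{z(x,u):\ ax=b,\ u\in S\},\qquad D_{ab}:=\{s\in D:\ s=0\text{ on }Z_{ab}\}.$$

Let $s_{ab}$ be the sum of a maximal linearly independent subset of $D_{ab}$. This sum has at most $N+1$ terms. For each $x$, choose $S_x\subseteq S$ with $|S_x|\le N+1$ such that the points $z(x,u)$, $u\in S_x$, affinely span $H_x$ after projection onto the variables of $D$. Put

$$U(a,b;x):=\sum_{u\in S_x}s_{ab}(z(x,u)).$$

Row $(a,b)$ depends linearly on $s_{ab}$, so $U$ has rank at most $N+1$. By (1), its entries lie in $\{0\}\cup[1,(N+1)^2K]$. Moreover $U(a,b;x)=0$ whenever $ax=b$. Lemma 4 and (3) therefore give $\mathbf E\,U(a,ax-1;x)<1$. Hence we may fix $a,b,x$ with

$$ax=b+1\qquad\text{and}\qquad U(a,b;x)=0 .$$

This entry is a sum of nonnegative slacks, so each of them is zero. By the choice of $s_{ab}$ and $S_x$,

$$\text{every } s\in D_{ab}\text{ vanishes on }H_x. \tag{4}$$

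*A valid inequality.* Let $h$ be any affine function that is nonnegative on $P(G)$, and let $\Lambda$ be its maximum on $S$. For $x'\in\{0,1\}^L$ write $\ell:=ax'-b$, and consider

$$\varphi(x',u):=\ell\,h(u)+\Lambda\,\ell(\ell-1)+\Lambda'\sum_{ij\in E(G)}u_iu_j .$$

(The middle term is a multiple of the slack of a hypermetric inequality.) Let $u\in S$. If $\ell\ge0$, all terms are nonnegative. If $\ell\le-1$, then $\varphi\ge-\Lambda|\ell|+\Lambda|\ell|(|\ell|+1)\ge0$. Choose $\Lambda'$ so large that $\varphi\ge0$ also at the 0-1 points with $u\notin S$.

Since $\varphi$ has degree at most two, it defines a nonnegative affine function on $Q_{L+k}$. Composing with $p$ gives an affine function $\psi$ such that

$$\psi\ge0\text{ on }C\cap D,\qquad \psi=0\text{ on }Z_{ab},\qquad \psi=h\circ q\text{ on }H_x. \tag{5}$$

The last identity holds because $\ell=1$ at the points that span $H_x$.

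*Removal of $D$.* Let $z\in C\cap H_x$. We claim that $\psi(z)\ge0$. If $Z_{ab}$ is empty, then $D_{ab}=D$, so $z\in C\cap D$ by (4), and the claim follows.

Otherwise let $\bar z$ be the barycenter of $Z_{ab}$, and put $z_\varepsilon:=(1-\varepsilon)\bar z+\varepsilon z$ for $0<\varepsilon<1$. This point lies in $C$. The slacks in $D_{ab}$ vanish at $z_\varepsilon$ by (4). The finitely many other slacks are positive at $\bar z$, hence at $z_\varepsilon$ for small $\varepsilon$. For such $\varepsilon$ we have $z_\varepsilon\in C\cap D$, and (5) gives $0\le\psi(z_\varepsilon)=\varepsilon\psi(z)$. This proves the claim.

Thus $h(q(z))\ge0$ for every affine $h$ that is nonnegative on $P(G)$. Since $x$ does not depend on $h$, we conclude that $q(C\cap H_x)=P(G)$. □

**Corollary 6.** *For $n\ge3$, every pure $(N,K)$-description of $Q_n$, or of the cut polytope of $K_{n+1}$, satisfies*

$$(N+1)^3K\ge\frac{2^{(n-1)/4}}{3n}.$$

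*Proof.* Otherwise Theorem 5, with $k=1$, makes the segment $[0,1]$ an affine image of an affine space. □

As $Q_n$ has $2^n$ vertices, Example 1 shows that this is best possible up to the constant in the exponent.

## 4. The case of pure descriptions

The usual way of obtaining $Q_n$ as a minor of a vertex packing polytope takes about $n^2$ nodes. For pure descriptions we can use a polytope that is much cheaper to encode. In this section let $M:=2^L$ with $L\ge1$, and

$$V_L:=\operatorname{conv}\{(x,y,x^2,xy,y^2):\ x,y\in\mathbf Z,\ 0\le x<M,\ 0\le y<4M^5\}.$$

Every quadratic polynomial in $x,y$ defines an affine function on $V_L$. The polynomials $(x-x_0)^2+(y-y_0)^2$ show that each listed point is a vertex.

Let $x,r,a,b$ be independent uniform integers with

$$0\le x<M,\qquad 0\le r<M^2,\qquad 0\le a<M^4,\qquad 0\le b<M^5,$$

and let $y:=ax+b+r$. Note that $y+M^3<4M^5$. The following analog of Lemma 4 adapts the idea used by Hatami, Hosseini and Lovett (2020) to separate sign rank from discrepancy.

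**Lemma 7.** *Let $U$ be a matrix with rows $(a,b)$ and a column for each vertex of $V_L$, of rank at most $d$ and with entries at most $B$ in absolute value. Then*

$$\big|\,\mathbf E\,U(a,b;x,y+M^3)-\mathbf E\,U(a,b;x,y)\,\big|\le7M^{-1/2}dB .$$

*Proof.* Again it suffices to treat $U=f(a,b)g(x,y)$ with $|f|,|g|\le1$ and $d=B=1$. Extend $g$ by zero to all integers $y$, and put

$$h_x(w):=\mathbf E_r\,[\,g(x,w+r+M^3)-g(x,w+r)\,].$$

Then $|h_x|\le2$ and $\sum_w|h_x(w)|\le8M^5$. The difference in question is $\delta=\mathbf E_{a,b}\,f(a,b)\,\mathbf E_xh_x(ax+b)$. Apply the Cauchy–Schwarz inequality and extend the sum over $b$ to all integers:

$$\delta^2\le M^{-5}\,\mathbf E_a\sum_{b\in\mathbf Z}\big(\mathbf E_xh_x(ax+b)\big)^2=M^{-5}\,\mathbf E_{x,x'}\sum_w h_x(w)\,\mathbf E_a h_{x'}(w+av), \tag{6}$$

where $v:=x'-x$.

Suppose $v\ne0$. Then $|\mathbf E_ah_{x'}(w+av)|$ is at most the $\ell_1$-distance between the distributions of $av+r$ and $av+r+M^3$. Write $M^3=j|v|+\rho$ with $0\le j\le M^3$ and $0\le\rho<M$. A shift by $M^3$ is obtained by shifting $a$ by $\pm j$ and $r$ by $\rho$. So the distance is at most $2j/M^4+2\rho/M^2\le4/M$.

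The case $v=0$ has probability $1/M$. Hence (6) gives $\delta^2\le8(4/M+2/M)<49/M$. □

**Theorem 8.** *Every pure $(N,K)$-description of $V_L$ satisfies $(N+1)^2K\ge2^{L/2}/7$.*

*Proof.* Suppose not, and let $z(x,y)\in Z$ be the preimage of the vertex $(x,y)$. For each $(a,b)$, the polynomial $(y-ax-b)^2$ defines a nonnegative affine function on $V_L$. Since $C$ is affine, Farkas' lemma and Carathéodory's theorem give

$$(y-ax-b)^2=\sum_{i=1}^{N+1}\lambda_i\,s_i(z(x,y))\qquad\text{for all vertices }(x,y). \tag{7}$$

Here $\lambda_i\ge0$, each $s_i$ is a slack of $D$ or the constant 1, and both depend only on $(a,b)$. Define

$$U(a,b;x,y):=\sum_{i:\ \lambda_i\ge M^4}s_i(z(x,y)).$$

This matrix has rank at most $N+1$ and entries in $\{0\}\cup[1,(N+1)K]$.

If $0\le y-ax-b<M^2$, the left side of (7) is less than $M^4$, so $U=0$ by (1). If $y-ax-b\ge M^3$, the left side is at least $M^6$. The terms with $\lambda_i<M^4$ contribute at most $(N+1)KM^4<M^6$, so $U\ge1$.

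The two expectations in Lemma 7 therefore differ by at least 1. This gives $1\le7M^{-1/2}(N+1)^2K$, a contradiction. □

## 5. Application to vertex packing, set covering and tours

We pass to the classical problems through minors, as Fiorini et al. (2015) do for extension complexity. The reductions are standard.

**Lemma 9.** *There is a constant $c_0$ with the following property. Let a Boolean circuit of fan-in at most two have $g$ inputs and gates in total, and let $X\subseteq\{0,1\}^g$ be the set of its computations. For every $n\ge c_0g$, the polytope $\operatorname{conv}X$ is a minor of a vertex packing polytope, a set covering polytope and a knapsack polytope, each with $n$ variables, and of the symmetric traveling salesman polytope on $n$ cities.*

*Proof.* For each of the $g$ values take two adjacent nodes, standing for 0 and 1. For each gate take a clique of at most four nodes, one for each row of its truth table. Join each such node to the at most three value nodes that contradict its row.

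The resulting graph $G=(V,E)$ has $O(g)$ nodes and edges, and no isolated node. The pairs and cliques partition $V$, and the packings that meet all of them correspond to the computations. So the face $\sum_v x_v=\alpha(G)$ of $P(G)$, where $\alpha(G)$ is the stability number, projects onto $\operatorname{conv}X$. Complementing the variables gives the set covering polytope of the edge-node incidence matrix.

The vertices of this face are given by the 0-1 solutions of $\sum_vx_v=\alpha(G)$ and $x_u+x_v+y_{uv}=1$, $uv\in E$. Multiply these equations by distinct powers of $|V|+2$ and add them. The result is a single equation with the same 0-1 solutions, and it defines a face of a knapsack polytope.

For tours, apply the construction of Garey and Johnson (1979, Theorem 3.4) to $G$ and $\tau:=|V|-\alpha(G)$. It gives a graph with $12|E|+\tau$ nodes, among them $\tau$ selector nodes and an entry node for each $v\in V$. In every Hamiltonian circuit, each entry node has at most one selector as a neighbor. Those $v$ whose entry node has one form a node cover of size $\tau$, and every such cover arises in this way. The Hamiltonian circuits of this graph thus span a face of the traveling salesman polytope that maps linearly onto the convex hull of the minimum covers of $G$.

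Finally, the size can be raised to $n$. In the first three cases add variables that are zero on the face. For tours, the polytope on $j$ cities is a minor of the one on $j+1$ cities, by fixing and contracting an edge. □

Two $L$-bit integers can be multiplied by a circuit with $O(L\log L)$ gates. (Harvey and van der Hoeven (2021) prove this bound for Turing machines and state that it holds for circuits as well. The circuits of Schönhage and Strassen (1971) would cost a further factor $\log\log n$ in the exponents of Theorem 10 and Corollary 11.) Hence $V_L$ is a linear image of $\operatorname{conv}X$ for a circuit of size $O(L\log L)$. Likewise $Q_k$ is such an image for a circuit of size $O(k^2)$.

For large $n$, apply Lemma 9 to the disjoint union of these two circuits, and let $P_n$ denote any of the four resulting polytopes. Then

$$V_L\text{ and }Q_k\text{ are minors of }P_n,\qquad L=\Omega(n/\log n),\quad k=\Omega(\sqrt n). \tag{8}$$

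**Theorem 10.** *Every pure $(N,K)$-description of $P_n$ satisfies $NK\ge2^{\Omega(n/\log n)}$.*

*Proof.* Combine (8), Lemma 1 and Theorem 8. □

For the three polytopes with $n$ variables, Example 1 gives the upper bound $2^n$. We now return to the question of the introduction.

**Corollary 11.** *There is a constant $c>0$ such that the following holds for large $n$, with $\lambda:=cn/\log n$. Let $R\subseteq\mathbf R^N$ be any 0-1 polytope with $N\le2^\lambda$, and let $p(F)=P_n$ for a face $F$ of $R$ and an affine map $p$. Let $R'$ be the set of points of $\operatorname{aff}F$ that satisfy every inequality valid for $R$ having either*

(i) *integer coefficients of absolute value at most $2^\lambda$, or*

(ii) *at most $\lambda/\log(N+1)$ distinct coefficients.*

*Then $p(R')\ne P_n$. In particular, some facet of $R$ is defined by no inequality of either kind.*

*Proof.* Suppose $p(R')=P_n$. Choose $Z$ among the vertices of $F$. Let $D$ consist of the inequalities $\alpha z\le\max_{z'\in Z}\alpha z'$ for all $\alpha$ as in (i). By Proposition 2(ii), $D$ also implies the inequalities in (ii). Hence $Z\subseteq D\cap\operatorname{aff}F\subseteq R'$, and we have a pure description of $P_n$. Its spread is at most $2^{2\lambda}$ by Proposition 2(i). For small $c$ this contradicts Theorem 10. □

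The conditions of Chvátal, of Balas and Zemel, and of Sassano all concern rank inequalities, as do Theorems 19 and 21 of Balas (1997). By Corollary 11, no strengthening of these conditions can give a complete description of $P_n$ in at most $2^\lambda$ binary variables. Sequential lifting of rank facets of a vertex packing polytope does not help, since it produces integer coefficients at most $N$.

Next we allow semidefinite constraints. Say that a convex set has *semidefinite size* at most $m$ if it is an affine image of a section of the cone of positive semidefinite $m\times m$ matrices. This property passes to sections and affine images. Let $\sigma(k)$ be the largest semidefinite size of $P(G)$ over graphs $G$ on $k$ nodes. Lee, Raghavendra and Steurer (2015) proved that $Q_j$ has semidefinite size $2^{\Omega(j^{2/13})}$. By Lemma 9, this gives $\sigma(k)\ge2^{\Omega(k^{1/13})}$.

**Theorem 12.** *Let $n\ge4$. If $Q_n$ has an $(N,K)$-description whose convex part has semidefinite size $m$, then*

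$$(N+1)^3K\ge\frac{2^{n/8}}{3n}\qquad\text{or}\qquad m\ge\sigma(\lfloor n/2\rfloor).$$

*Consequently $\max\{m,N,K\}$ is at least $2^{\Omega(n^{1/13})}$ for such descriptions of $Q_n$, and at least $2^{\Omega(n^{1/26})}$ for such descriptions of $P_n$.*

*Proof.* If the first inequality fails, then (3) holds with $L=\lceil n/2\rceil$, and Theorem 5 gives the second. The bound for $P_n$ follows from (8) and Lemma 1. □

Any better bound on $\sigma$ carries over directly. The recent preprint [20] gives vertex packing polytopes on $k$ nodes of semidefinite size $2^{\Omega(k)}$. With $\sigma(k)=2^{\Omega(k)}$, the two bounds in Theorem 12 become $2^{\Omega(n)}$ and $2^{\Omega(\sqrt n)}$.

*Remark.* These results do not extend to a fixed relative error. Let $G$ have $n$ nodes. Scale a nonzero objective $w\ge0$ so that its largest entry is $n/\varepsilon$, and round it up. The optimum over $P(G)$ is at least $n/\varepsilon$ and grows by at most $n$. So the valid inequalities with integer coefficients at most $\lceil n/\varepsilon\rceil$ approximate $P(G)$ within a factor $1+\varepsilon$.

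## 6. 2-reduction

We recall the general procedure of Balas (1997). Let $\alpha z\le\alpha_0$ define a proper face of a 0-1 polytope $R\subseteq\mathbf R^N$, with $\alpha_0$ and all $\alpha_j$ nonzero. Given a partition of the coordinates, the *pattern* of a point $z$ lists the sums $\sum\alpha_jz_j$ over the classes.

The procedure starts from a vertex $z^1$ of the face and the partition into singletons. A step exhibits a vertex of the face whose pattern differs from that of the previous point in exactly two classes, and merges these classes. After each merger, all points used so far have the same pattern. We may therefore always compare with $z^1$.

Call the inequality *2-reducible* if some run ends with a single class. By Theorem 2 of Balas (1997), the $N$ points of such a run are linearly independent. Thus $R$ is full-dimensional and the face is a facet.

**Theorem 13.** *Let $P\subseteq\mathbf R^n$ be a 0-1 polytope of positive dimension. There is a full-dimensional 0-1 polytope $R\subseteq\mathbf R^N$, with $N=O(n^2)$, that has a face $P'$ affinely isomorphic to $P$ with the following property: every facet of $P'$ is defined by a 2-reducible facet defining inequality of $R$.*

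*Proof.* By Proposition 2(ii) with $t=n$, each facet $f$ of $P$ is defined by an inequality with integer coefficients of absolute value less than $\gamma:=(n+1)^n+1$. Introduce the complements $\bar x_j=1-x_j$, and add $\gamma$ times the equation $\sum_j(x_j+\bar x_j)=n$. The coefficients now lie between $1$ and $2\gamma$, and the right side $b_f$ is positive. Let $T=2^r$ be the least power of two with $T\ge4\gamma n+4n^2$. We extend the inequality to $\alpha^fz\le b_f$ by adding two groups of coordinates.

*Labels.* A facet is determined by an $n$-tuple of vertices, so the facets can be named by distinct strings in $\{0,1\}^{n^2}$. Take a block of four coordinates for each position and each bit value. Let $W_f$ be the union of the $n^2$ blocks that agree with the name of $f$. In $\alpha^f$, each block in $W_f$ gets the coefficients $1,1,-1,-1$, and every other label coordinate gets $-T$.

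*Scale.* Let $w_0:=1$ and $w_i:=2^{i-1}$ for $1\le i\le r$. Take coordinates $y_i^+,y_i^-$ with coefficients $w_i,-w_i$, for $0\le i\le r$. Together they can contribute any integer in $[-T,T]$.

Since $r=O(n\log(n+1))$, there are $O(n^2)$ coordinates in all. Let $X_f$ be the set of 0-1 points with $\alpha^fz=b_f$ whose label part differs from the incidence vector of $W_f$ in at most one place. Define

$$P':=\{(x,\bar x,0,0):x\in P\},\qquad R:=\operatorname{conv}\Big(P'\cup\bigcup_fX_f\Big).$$

Then $P'$ is the face of $R$ on which all label coordinates vanish. If $z\in X_{f'}$ with $f'\ne f$, then at least three label coordinates outside $W_f$ equal 1. Hence

$$\alpha^fz\le4\gamma n+4n^2+T-3T<b_f .$$

So $\alpha^fz\le b_f$ is valid for $R$. On $P'$ it defines the copy of $f$, and therefore its face in $R$ is proper.

It remains to give a run. Let $z^1\in X_f$ consist of a vertex of $f$, its complement, the incidence vector of $W_f$, and a zero scale part. Each point below is obtained from $z^1$ by the stated change, and lies in $X_f$.

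1. For $i=0,\dots,r$, set $y_i^+=y_i^-=1$. This merges these two coordinates.
2. For $i=1,\dots,r$, set $y_0^+=\dots=y_{i-1}^+=y_i^-=1$. Since $w_0+\dots+w_{i-1}=w_i$, this merges the $i$-th pair with the class of the earlier pairs.
3. For each remaining coordinate $j$, flip $z_j$ and use the scale to restore equality. This is possible because $|\alpha^f_j|\le T$. It merges $\{j\}$ with the class containing the scale.

The run ends with a single class. □

The polytope $R$ is built from the list of facets of $P$, so Theorem 13 is an existence statement and gives no algorithm. Together with Corollary 11, it separates the two kinds of facet conditions. The 2-reducible facets of a suitable extension describe $P_n$ in polynomially many binary variables, whereas rank facets require $2^{\Omega(n/\log n)}$ of them.
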